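# The sample size needed for minimax estimation of a location coordinate under asymmetric tails and unknown scatter

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, asymmetry, minimax variance, growing dimension, lower bounds, deconvolution.

*AMS subject classifications:* Primary 62H12; secondary 62C20, 62F35.

## ABSTRACT

We study estimation of one coordinate of an $m$-dimensional location vector in the model of Wiens and Zheng. The distribution is a symmetrically contaminated normal inside a central ellipsoid and is arbitrary outside it. The scatter matrix is unknown, the ellipsoid is cut off at a fixed chi-squared quantile, and its uncontaminated mass exceeds one half. For $m\to\infty$ and $m\le n=o(m^2)$, we show that the Wiens–Zheng minimax variance can be attained, uniformly over the model, if and only if $n/(m\log m)\to\infty$. When this ratio has a positive finite limit, we give an explicit lower bound on the loss of efficiency of every estimator. When it tends to zero, no estimator is uniformly $\sqrt n$-consistent.

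## 1. INTRODUCTION AND SUMMARY

Collins (1976) showed that the minimax variance theory of Huber (1964) survives when symmetry is assumed only in the centre of the error distribution. Collins (1982) treated location vectors with known scale. Wiens and Zheng (1986) allowed an unknown scatter matrix and, using results of Collins and Wiens (1985), found the minimax redescending *M*-estimators. In their theory the dimension $m$ is fixed. The location and scatter estimators are then asymptotically independent, and ignorance of the shape of the central ellipsoid costs nothing in the estimation of location.

We ask how far this conclusion extends, for any estimator at all, when $m$ grows. The target is a single coordinate $\mu_1$. If the whole distribution is elliptically symmetric, a coordinate median is $\sqrt n$-consistent whatever $m$ may be. With arbitrary tails, one must decide which observations lie in the ellipsoid, and this involves the whole scatter matrix.

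The critical sample size turns out to be of order $m\log m$. Let $\epsilon$ be the proportion of symmetric contamination of the normal law, and let the squared radius of the ellipsoid be $m+\{c+o(1)\}\sqrt{2m}$. Suppose that $\alpha=(1-\epsilon)\Phi(c)>\frac12$. The Wiens–Zheng minimax variance then tends to $1/\alpha$. We prove that if $n\ge m$ and $n/(m\log m)\to\lambda$, no estimator does better, in the minimax sense, than a normal limit with variance
$$
\frac1{J_\lambda},\qquad J_\lambda=(1-\epsilon)\,\Phi\Big(c-\frac{2}{\pi\sqrt{\alpha\lambda}}\Big).\tag{1.1}
$$
Here $J_0=0$ and $J_\infty=\alpha$. Conversely, every variance above $1/\alpha$ is attained once $n$ exceeds a suitable multiple of $m\log m$, provided that $n=o(m^2)$.

The reason is as follows. Standardized squared Mahalanobis distances can be estimated only up to nearly normal errors, with variance of order $m/n$. Blurred by these errors, a large oscillating asymmetry outside the ellipsoid can cancel a shift of order $n^{-1/2}$ throughout a layer inside it.

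Sufficient growth conditions for the asymptotic normality of particular *M*-estimators were given by Huber (1973), Portnoy (1985) and He and Shao (2000). Chen, Gao and Ren (2018) found minimax rates for location and scatter under unrestricted contamination, where a fixed proportion of outliers precludes consistency. Closest in method to our lower bound are the Fourier constructions of Kotekal and Gao (2025) and Diakonikolas *et al.* (2026) for mean-shift contamination. There a convolution is part of the model, whereas here it arises from the estimation of a nuisance parameter. We know of no earlier bound of the form (1.1), or of an $m\log m$ threshold for this problem.

Section 2 gives the model and the results. The lower bound is proved in Section 3, and the estimator is constructed in Section 4. Three technical lemmas are proved in the Appendix.

## 2. THE MODEL AND THE MAIN RESULTS

One observes $n$ independent copies of $X=\mu+\Sigma^{1/2}Y\in\mathbb R^m$. On the ball $\{|y|\le r\}$, the law of $Y$ has density
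$$(1-\epsilon)(2\pi)^{-m/2}e^{-|y|^2/2}+\epsilon v(|y|),$$
where $v\ge0$ is unknown and places mass at most one in the ball. Off the ball the law is arbitrary. The numbers $\epsilon$ and $r$ are known, while $\mu$ and the positive definite matrix $\Sigma$ are not.

Write $\phi,\Phi$ for the standard normal density and distribution function, and $\phi_\sigma$ for the $N(0,\sigma^2)$ density. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Limits are taken as $m\to\infty$, and throughout we assume:

**(C1)** $\epsilon\ge0$ is fixed, $(r^2-m)/\sqrt{2m}\to c\in\mathbb R$, and $\alpha=(1-\epsilon)\Phi(c)>\frac12$.

**(C2)** $m\le n=o(m^2)$.

The scaling in (C1) is that of a fixed $\chi^2_m$ quantile, and of the last column of Table 1 in Wiens and Zheng (1986). Their Example 2.2 shows that a majority of uncontaminated mass is needed for identifiability.

Their estimator of $\mu_1$ has maximum asymptotic variance $V_m\Sigma_{11}$, where
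$$
V_m=\inf_\psi\sup_v\frac{m\,E\psi^2(|Y|)}{[E\{(m-1)\psi(|Y|)/|Y|+\psi'(|Y|)\}]^2}.
$$
Here $\psi$ ranges over the continuous, piecewise continuously differentiable functions on $[0,\infty)$ which vanish beyond $r$; see their (4.4) and (5.1).

**PROPOSITION 2.1.** $V_m\to1/\alpha$.

*Proof.* Let $H$ be the $\chi_m$ distribution function. If $v=0$ on the ball, integration by parts turns the denominator into $[E|Y|\psi(|Y|)]^2$. The Cauchy–Schwarz inequality gives $V_m\ge m/\{(1-\epsilon)r^2H(r)\}\to1/\alpha$.

Conversely, take $\psi(y)=ya(y)$ with $a(y)=\min\{1,m^{1/4}(r-y)_+\}$, and put $\bar a=Ea(|Y|)$. The ratio is at most $mr^2\bar a/(m\bar a-rm^{1/4})^2$, and $\bar a\ge(1-\epsilon)H(r-m^{-1/4})\to\alpha$. ∎

For $x>0$ define
$$
R_{m,n}(x)=\inf_{\hat\mu_1}\sup\Pr\big\{\sqrt n\,|\hat\mu_1-\mu_1|>x\sqrt{\Sigma_{11}}\big\}.
$$
The infimum is over all estimators, possibly randomized. The supremum is over $\mu$, $\Sigma$ and all laws of $Y$ in the model. We say that the minimax variance is *attainable* if $R_{m,n}(x)\to2\Phi(-x\sqrt\alpha)$ for all $x>0$.

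**THEOREM 2.2.** *If $n/(m\log m)\to\lambda\in[0,\infty]$, then for every $x>0$,*
$$\liminf R_{m,n}(x)\ge2\Phi(-x\sqrt{J_\lambda}).$$
*In particular, $R_{m,n}(x)\to1$ if $n=o(m\log m)$.*

**THEOREM 2.3.** *For each $V>1/\alpha$ there is a constant $K=K(V,\epsilon,c)$ such that, if $n\ge Km\log m$, then for every $x>0$,*
$$\limsup R_{m,n}(x)\le2\Phi(-x/\sqrt V).$$
*One estimator serves for all $x$.*

Since $J_\lambda<\alpha$ for finite $\lambda$, passing to subsequences gives the threshold.

**COROLLARY 2.4.** *Under* (C1) *and* (C2), *the minimax variance is attainable if and only if $n/(m\log m)\to\infty$.*

TABLE 1: The variance bound for $\epsilon=0.05$ and a cutoff at the 0.95 quantile.

| $\lambda$ | $\infty$ | 1 | 0.25 | 0.1 | 0.05 |
|---|---|---|---|---|---|
| $1/J_\lambda$ | 1.11 | 1.26 | 1.70 | 3.31 | 11.9 |

REMARKS.

(1) The proof of Theorem 2.2 uses only smooth densities with $v=0$ on the ball. In these, $\mu_2,\dots,\mu_m$ and the first row of $\Sigma$ are known, and one may require $\|\Sigma-I\|\to0$. The bound therefore holds under the smoothness condition of Wiens and Zheng, and with their scale functional $\tau(\Sigma)=\Sigma_{11}$ known. Theorem 2.3 needs neither smoothness nor a known scale.

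(2) We do not claim that $J_\lambda$ is the exact information for $0<\lambda<\infty$, and we do not decide whether $\sqrt n$-consistency is possible for every $\lambda>0$. The estimator of Theorem 2.3 is not computationally practical.

## 3. THE LOWER BOUND

### 3.1. An Extrapolation Lemma.

We first show how far a function on a half-line can reach beyond that half-line after normal smoothing. The proof uses the outer functions of classical prediction theory; see Duren (1970) for the Hardy space facts. A related predictability property of Gaussian filters is given by Dokuchaev (2010).

**LEMMA 3.1.** *Let $L>0$ and $\Delta=2\sqrt{2L}/\pi$. Let $\beta$ be real and smooth, with compact support in $[-\Delta,\infty)$. There are real smooth functions $b_\sigma$, vanishing on $(-\infty,0]$, such that as $\sigma\to0$,*
$$\|b_\sigma\|_\infty=O(e^{L/\sigma^2}),\qquad\|b_\sigma*\phi_\sigma-\beta\|_\infty\to0.$$

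*Proof.* For $\operatorname{Re}z>0$ put
$$
\Psi(z)=\frac1\pi\int_{-\infty}^\infty\min(y^2/2,L)\frac{z}{z^2+y^2}\,dy.
$$
Its real part is the Poisson integral of $\min(y^2/2,L)$. Thus the real part of $\Psi(z)+z^2/2$ vanishes on the imaginary axis near $0$, and by reflection $\Psi$ is analytic at $0$. Letting $z\downarrow0$ along the real axis gives $\Psi(0)=0$ and
$$\Psi'(0)=\frac1\pi\int\frac{\min(y^2/2,L)}{y^2}\,dy=\Delta.$$
Hence $K_\sigma(z)=\exp\{\sigma^{-2}\Psi(\sigma^2z)\}$ is bounded and analytic in the right half-plane, with
$$
|K_\sigma(i\omega)|=\exp\min(\sigma^2\omega^2/2,\,L/\sigma^2),\qquad K_\sigma(i\omega)\to e^{i\Delta\omega}.
$$

Let $\beta_0(t)=\beta(t-\Delta)$, which is supported in $[0,\infty)$. Define $b_\sigma$ by $\hat b_\sigma(\omega)=K_\sigma(i\omega)\hat\beta_0(\omega)$, where $\hat g(\omega)=\int e^{-i\omega t}g(t)\,dt$. It is real and smooth, and it is supported in $[0,\infty)$ by the Paley–Wiener theorem. Fourier inversion gives the bound on $\|b_\sigma\|_\infty$. The transform of $b_\sigma*\phi_\sigma$ is dominated by $|\hat\beta_0|$ and converges pointwise to $\hat\beta$, which gives the uniform convergence. ∎

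### 3.2. The Distributions.

Suppose first that $\lambda<\infty$. Fix $\eta\in(0,\frac14)$ and put $d=m-1$. Choose smooth nonincreasing functions $f_0$ and $\rho$ such that

- $f_0=1$ on $(-\infty,c+\eta]$ and $f_0=0$ on $[c+2\eta,\infty)$;
- $\rho=1$ on $(-\infty,c+2\eta]$ and $\rho=\eta$ on $[c+3\eta,\infty)$.

Define
$$
p=(1-\epsilon)\int\rho\,d\Phi,\quad \nu=\lceil\eta m\log m\rceil,\quad
\sigma^2=\frac{(1-\eta)d}{\nu+pn},\quad L=\frac{(\frac12-\eta)(1-\eta)}{\eta+p\lambda}.
$$
Then $\sigma\to0$ and $e^{L/\sigma^2}=m^{1/2-\eta+o(1)}$. Put $\Delta=2\sqrt{2L}/\pi$ and $F(t)=f_0(t+\Delta)$. Apply Lemma 3.1 to $f_0-F$, with the origin moved to $c+\eta$, and set $f=f_0-b_\sigma$. Then
$$
f=1\text{ on }(-\infty,c+\eta],\qquad\|f\|_\infty\le m^{1/2-\eta+o(1)},\qquad\|f*\phi_\sigma-F\|_\infty\to0.\tag{3.1}
$$

Let $g_n$ be smooth and odd, with $|g_n(y)|\le|y|$, equal to $y$ for $|y|\le\log n$ and to $0$ for $|y|\ge2\log n$. Write a point of $\mathbb R^m$ as $(y,z)\in\mathbb R\times\mathbb R^d$. For positive definite $\Omega$, let $\phi(z;\Omega)$ be the $N(0,\Omega^{-1})$ density and put $T=(z'\Omega z-d)/\sqrt{2d}$.

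For fixed $h\in\mathbb R$ and $\delta=h/\sqrt n$, consider
$$
(1-\epsilon)\phi(z;\Omega)\Big[\rho(T)\phi(y-\delta)+\delta\{f(T)-\rho(T)\}g_n(y)\phi(y)\Big]+(1-p_m)q_m(y,z).\tag{3.2}
$$
Here $q_m$ is a fixed smooth density supported in $\{y>r+1\}$, and $p_m$ is the mass of the first term. Since $g_n$ is odd, $p_m$ depends on neither $\delta$ nor $\Omega$, and $p_m\to p$.

By (3.1) and $n\ge m$, we have $\delta\|f-\rho\|_\infty\log n\to0$. As $\rho\ge\eta$, (3.2) is a smooth probability density for large $m$. On the ellipsoid $(y-\delta)^2+z'\Omega z\le r^2$ we then have $T\le c+\eta$, so that (3.2) equals $(1-\epsilon)\phi(y-\delta)\phi(z;\Omega)$ there. It therefore belongs to the model, with
$$\mu=(\delta,0,\dots,0)',\qquad\Sigma=\operatorname{diag}(1,\Omega^{-1}).$$

Give $\Omega$ the Wishart prior with density proportional to $(\det\Omega)^{\nu/2}e^{-\nu\operatorname{tr}\Omega/2}$. We supply the statistician with two further pieces of information, which can only reduce the risk.

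First, reveal which observations come from the first term of (3.2). Call these $(Y_i,Z_i)$, $i\le k$; the others are uninformative. The law of $k$ is free of $(h,\Omega)$ and $k/n\to p$ in probability. We may therefore condition on a sequence of values with $k/n\to p$.

Second, with $T_i$ the value of $T$ at $Z_i$, reveal
$$\tilde T_i=T_i+\tau\xi_i,\qquad\tau=(\log m)^{-1/4},$$
where the $\xi_i$ are independent standard normal variables.

Put $\mathcal D=(Z_i,\tilde T_i)_{i\le k}$. The law of $(\Omega,\mathcal D)$ does not depend on $h$. Given $(\Omega,\mathcal D)$, the $Y_i$ are independent, with densities
$$
\phi(y-\delta)+\delta\{f(T_i)/\rho(T_i)-1\}g_n(y)\phi(y).\tag{3.3}
$$

The next lemma says that the oscillations of $f$ are smoothed out even if all the other distances are known exactly. It is proved in the Appendix.

**LEMMA 3.2.** *Let $\mathcal G_i$ be generated by $\mathcal D$ and $(T_j)_{j\ne i}$, and let $R_i=E\{f(T_i)/\rho(T_i)\mid\mathcal G_i\}$. Then $E\{R_i-F(\tilde T_i)\}^2$, which does not depend on $i$, tends to zero.*

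If $\lambda=\infty$, use (3.2) with $f=F=f_0$, $\Delta=0$, $\Omega=I$ and $\tilde T_i=T_i$. The conclusion of the lemma is then immediate.

### 3.3. Proof of Theorem 2.2.

Let $P_h$ be the law of $(\mathcal D,Y_1,\dots,Y_k)$, with $\Omega$ integrated out. Let $Q_h$ give $\mathcal D$ the same law, but make the $Y_i$ conditionally independent $N(\delta F(\tilde T_i),1)$ variables.

Under $P_h$, the variables $Y_1,\dots,Y_{i-1}$ are independent of $(T_i,Y_i)$ given $\mathcal G_i$. By (3.3), the density of $Y_i$ given $\mathcal G_i,Y_1,\dots,Y_{i-1}$ is therefore
$$u_i(y)=\phi(y-\delta)+\delta(R_i-1)g_n(y)\phi(y).$$
Write $F_i=F(\tilde T_i)$. Expanding the normal likelihood ratios gives
$$
\frac{u_i(y)-\phi(y-\delta F_i)}{\phi(y)}=\delta(R_i-F_i)g_n(y)+\delta e_n(y),
$$
where $e_n\to0$ in $L^4(\phi)$, uniformly in $F_i\in[0,1]$. By the Cauchy–Schwarz inequality, the $\chi^2$ divergence of $u_i$ from $\phi(\cdot-\delta F_i)$ is at most $C\delta^2\{(R_i-F_i)^2+o(1)\}$. The same bound holds for the Kullback–Leibler divergence. The chain rule and convexity of that divergence, with Lemma 3.2, now give
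$$
\mathrm{KL}(P_h\|Q_h)\le Ch^2\{E(R_1-F_1)^2+o(1)\}\to0.
$$
Thus $P_h-Q_h\to0$ in total variation, for each $h$.

Given $\mathcal D$, the family $(Q_h)$ is a normal shift experiment with information $n^{-1}\sum_iF_i^2$. The $\tilde T_i$ are independent and identically distributed, and $\rho=1$ wherever $F\neq0$. The information therefore converges in probability to
$$
J=(1-\epsilon)\int F^2\,d\Phi\le(1-\epsilon)\Phi(c+2\eta-\Delta).
$$
In a normal shift experiment with information $J$, the Bayes risk for the loss $1\{|\hat h-h|>x\}$ under the uniform prior on $[-h_0,h_0]$ tends to $2\Phi(-x\sqrt J)$ as $h_0\to\infty$. Use this prior, and let first $m\to\infty$ and then $h_0\to\infty$. We obtain $\liminf R_{m,n}(x)\ge2\Phi(-x\sqrt J)$.

Finally let $\eta\to0$. Then $p\to\alpha$ and $\Delta\to2/(\pi\sqrt{\alpha\lambda})$, which proves the theorem. ∎

## 4. THE ESTIMATOR

We select, from a training sample, a subsample that contains no tail observations. We then use it to trim the remaining data. The difficulty is that the best-fitting subsample may contain central points chosen so as to mask some outliers. To prevent this, we draw the subsample at random with exponential weights, as in the mechanism of McSherry and Talwar (2007). Selection of subsamples by volume goes back to Rousseeuw (1985). The notation of this section is independent of that of Section 3.

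### 4.1. Construction.

Given $V>1/\alpha$, choose $\gamma,\eta\in(0,\frac1{10})$ and $W\ge c+1$ such that
$$
5\gamma\le2\alpha-1,\quad(1-\gamma)(\alpha-4\gamma)\ge\frac1V,\quad\Phi(-W)\le\frac\gamma4,\quad\Phi(c)-\Phi(c-7\eta)\le\frac\gamma4.
$$
The training sample consists of the first $N=\lceil K_0m\log m\rceil$ observations, with $K_0$ fixed in Lemma 4.2. We take $K=2K_0/\gamma$, so that $N\le\gamma n$.

Let $\bar s_k\in\mathbb R^m$ be the expected vector of ordered singular values of a $k\times m$ standard normal matrix, padded with zeros if $k<m$. For $s$ with positive entries, put
$$\omega(s)=\Big(\frac1m\sum_js_j^{-2}\Big)\prod_js_j^{2/m}.$$
Call $A\subset\{1,\dots,N\}$ *large* if $|A|\ge\gamma N$. Let $a_A$ and $\Sigma_A$ be the mean and covariance matrix, with divisor $|A|$, of $(X_i)_{i\in A}$. For large $A$ with $\Sigma_A$ nonsingular, define
$$
q_A(x)=\frac{(\det\Sigma_A)^{1/m}}{\omega(\bar s_{|A|})}(x-a_A)'\Sigma_A^{-1}(x-a_A),\qquad T_A(x)=\sqrt{\frac m2}\log\frac{q_A(x)}m.
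$$
We say that $A$ *rejects* $x$ at level $v$ if $T_A(x)\notin[v-3W,v]$.

Vectors $(y_i)_{i\in B}$, with $|B|\le N$, are *$C$-incoherent* if
$$
\Big\|\sum_B(y_iy_i'-I)\Big\|_F\le Cm\sqrt{|B|},\qquad\Big\|\sum_By_iy_i'\Big\|\le CN.
$$
A set $S\subset\{1,\dots,N\}$ is *spread* if, for every large $A\subset S$ and every $B\subset S$, the matrix $\Sigma_A$ is nonsingular and the vectors $\Sigma_A^{-1/2}(X_i-a_A)$, $i\in B$, are $C_1$-incoherent. The constant $C_1$ is fixed in Lemma 4.2. Subsets of spread sets are spread.

A *chain* in a spread set $S$ is a sequence $A_0\subsetneq\dots\subsetneq A_l\subset S$ with $A_0$ large. The *judge* of $i\in A_j\setminus A_{j-1}$ is $A_{j-1}$. Let $D_v(S)$ be the maximum, over chains in $S$, of the number of points rejected by their judges at level $v$. Put $D_v(S)=0$ if $S$ is not large, and define
$$G_v(S)=|S|-D_v(S)/\gamma.$$
If $A$ is large, $B$ is disjoint from $A$, and $A\cup B$ is spread, then extending a chain in $A$ shows that
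$$
G_v(A\cup B)\le G_v(A)+|B|-\gamma^{-1}\#\{i\in B:A\text{ rejects }X_i\}.\tag{4.1}
$$

The estimator is obtained in three steps.

(i) Let $\hat v$ be the least $v\in\eta\mathbb Z$ for which some spread $S$ has $G_v(S)\ge(\alpha-\gamma)N$.

(ii) Draw $\hat S$ from $\pi_{\hat v}$, where $\pi_v(S)\propto N^{G_v(S)}$ on the spread sets.

(iii) With $\chi(t)=\min\{1,(3-t/\eta)_+\}$ and $w(x)=\chi(T_{\hat S}(x)-\hat v)$, put
$$\hat\mu=\sum_{i>N}w(X_i)X_i\Big/\sum_{i>N}w(X_i).$$

If a step is undefined, put $\hat\mu=X_1$.

An affine transformation of the data preserves spread sets and adds the same constant to every $T_A$. We may therefore assume that $\mu=0$ and $\Sigma=I$, provided that we allow an arbitrary translate of the grid $\eta\mathbb Z$ and study $e'\hat\mu$ for an arbitrary unit vector $e$. We argue along an arbitrary sequence of laws, translates and unit vectors, which gives uniformity.

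### 4.2. The Selected Subsample.

Put $T(x)=\sqrt{m/2}\,\log(|x|^2/m)$, and define
$$\mathcal S=\{x:T(x)\ge-6W,\ |x|\le r\},\qquad\mathcal I=\{i\le N:X_i\in\mathcal S\}.$$
For bounded $t$, the equation $T(x)=t$ means that $|x|^2=m+t\sqrt{2m}+O(1)$. Given $\mathcal I$, the radii and the other observations, the directions of the points in $\mathcal I$ are independent and uniform.

Call a vector $a$ and a positive definite matrix $\Gamma$ an *admissible pair* if
$$
|a|,\ \|\Gamma\|,\ \|\Gamma^{-1}\|\le C_2,\qquad\operatorname{tr}\Gamma=m,\qquad\|\Gamma-I\|_F\le C_2m/\sqrt N.
$$
We take $C_2\ge1$. The constant $C_3$ below is taken so large that a single vector $x$ is $C_3$-incoherent whenever $(x-a)'\Gamma(x-a)\le2m$ for some admissible pair. The next two lemmas are proved in the Appendix.

**LEMMA 4.1.** *There is $c_1=c_1(C_2,C_3)>0$ with the following property. Let $(a,\Gamma)$ be admissible, let $x_1,\dots,x_k$ be $C_3$-incoherent, and let $U$ be a uniformly distributed orthogonal matrix. For fixed $K_0$ and $\zeta\in(0,1]$, and all large $m$,*
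$$
\Pr\Big\{\Big|\sum_{i=1}^k\big[(Ux_i-a)'\Gamma(Ux_i-a)-|x_i|^2\big]\Big|\ge\zeta k\sqrt m\Big\}\le4e^{-c_1\zeta^2kN/m}.
$$

**LEMMA 4.2.** *There are constants $C_1,C_2,C_3$, depending only on $\gamma$ and $W$, such that the following holds with $K_0=8/(c_1\eta^2\gamma^2)$. There is an event $\mathcal E$ of probability tending to one, determined by $(X_i)_{i\in\mathcal I}$ and invariant under a common rotation of these points, on which:*

(a) *For each large $A\subset\mathcal I$, with $\Gamma_A=m\Sigma_A^{-1}/\operatorname{tr}\Sigma_A^{-1}$, the pair $(a_A,\Gamma_A)$ is admissible and*
$$q_A(x)=\kappa_A(x-a_A)'\Gamma_A(x-a_A),\qquad|\kappa_A-1|\le C_2/\sqrt N.$$

(b) *$\mathcal I$ is spread. If $A\subset\mathcal I$ is large and $A\cup B$ is spread, then $(X_i)_{i\in B}$ is $C_3$-incoherent.*

(c) *Along every chain in $\mathcal I$, at most $\gamma^2N/4$ points are misjudged, in the sense that $|T_A(X_i)-T(X_i)|>\eta$ for the judge $A$ of $i$.*

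With this $K_0$ and $\zeta=\eta$, the bound in Lemma 4.1 is at most $4m^{-8k/\gamma^2}$. Let $\mathcal V$ be the set of grid points in $[-2W,c-5\eta]$. Its cardinality is bounded.

**PROPOSITION 4.3.** *With probability tending to one, $\hat v\in\mathcal V$, $G_{\hat v}(\hat S)\ge(\alpha-2\gamma)N$, and $\hat S\subset\mathcal I$.*

*Proof.* Let $\mathcal I_0=\{i\le N:-W\le T(X_i)\le c-7\eta\}$. This is a subset of $\mathcal I$ for large $m$. With probability tending to one, $\mathcal E$ holds and $|\mathcal I_0|\ge(\alpha-3\gamma/4)N$.

*The level.* At the grid point $v\in(c-6\eta,c-5\eta]$, only misjudged points can be rejected along a chain in $\mathcal I_0$. Hence $G_v(\mathcal I_0)\ge(\alpha-\gamma)N$.

Suppose instead that $v<-2W$ and that $S$ is spread, with $|S|\ge(\alpha-\gamma)N$. Then $|S\cap\mathcal I_0|\ge3\gamma N$. Let $\lceil\gamma N\rceil$ of these points judge the others. All but the misjudged points are rejected, so $D_v(S)\ge\gamma N$ and $G_v(S)\le0$. Thus $\hat v\in\mathcal V$.

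*The size.* The sets with $G_{\hat v}<(\alpha-2\gamma)N$ have total $\pi_{\hat v}$-probability at most $2^NN^{-\gamma N}$. Every other spread set meets $\mathcal I$ in at least $(2\alpha-1-3\gamma)N\ge\gamma N$ points.

*The absence of points outside $\mathcal S$.* Fix $v\in\mathcal V$, and let $\pi_v^0$ be $\pi_v$ conditioned on $S\subset\mathcal I$. Write a spread set as $A\cup B$, with $A\subset\mathcal I$ and $B\subset\mathcal I^c$, and split $B$ into the points which $A$ does and does not reject. Since $1/\gamma>10$, (4.1) and Lemma 4.2(b) give, on $\mathcal E$,
$$
\pi_v\{S\cap\mathcal I\text{ large},\ S\not\subset\mathcal I\}\le\sum_{A\subset\mathcal I\text{ large}}\pi_v^0(A)\big\{(1+N^{-9})^N(1+\Xi_A)-1\big\}.\tag{4.2}
$$
Here $\Xi_A=\sum N^{|B|}$, summed over the nonempty $B\subset\mathcal I^c$ such that $A$ rejects no point of $B$ and every subfamily of $(X_i)_{i\in B}$ is $C_3$-incoherent.

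If $i\notin\mathcal I$ is not rejected, then $T_A(X_i)\in[-5W,c-5\eta]$. By Lemma 4.2(a), the difference
$$(X_i-a_A)'\Gamma_A(X_i-a_A)-|X_i|^2$$
is then at most $-\eta\sqrt m$ if $|X_i|>r$, and at least $\eta\sqrt m$ if $T(X_i)<-6W$. One of these two classes contains at least half of $B$.

Now multiply all the points in $\mathcal I$ by $U'$, where $U$ is an independent uniform orthogonal matrix. This preserves the law of the sample. It leaves $\mathcal E$, $\pi_v^0$ and $\kappa_A$ unchanged, and replaces $(a_A,\Gamma_A)$ by $(U'a_A,U'\Gamma_AU)$. Apply Lemma 4.1 to the larger class. A given $B$ of size $k$ then contributes to $\Xi_A$ with $U$-probability at most $4m^{-4k/\gamma^2}$. Hence
$$
E\Big[1_{\mathcal E}\sum_A\pi_v^0(A)\Xi_A\Big]\le\sum_{k\ge1}4N^{2k}m^{-4k/\gamma^2}\to0.
$$
Summing (4.2) over $v\in\mathcal V$ completes the proof. ∎

Let $\mathcal F$ be the intersection of $\mathcal E$ with the event in Proposition 4.3. Since $\pi_v(A)\le\pi_v^0(A)$ for $A\subset\mathcal I$, the same rotation shows that, for any measurable $h\ge0$,
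$$
E\big[1_{\mathcal F}\,h(a_{\hat S},\Gamma_{\hat S},\kappa_{\hat S},\hat v)\big]\le|\mathcal V|\sup E_Uh(U'a,U'\Gamma U,\kappa,v).\tag{4.3}
$$
The supremum is over admissible pairs, $|\kappa-1|\le C_2/\sqrt N$ and $v\in\mathcal V$.

### 4.3. Proof of Theorem 2.3.

We work on $\mathcal F$. Write $E_X$ and $\Pr_X$ for integration over a new observation $X$, with the training sample and $\hat S$ held fixed.

*The tails are removed.* If $|x|>r$ and $w(x)>0$, then $T_{\hat S}(x)\le c-2\eta$. Therefore
$$(x-a_{\hat S})'\Gamma_{\hat S}(x-a_{\hat S})\le\min(2m,\ |x|^2-\eta\sqrt m).$$
By (4.3) and Lemma 4.1 with $k=1$, the probability that this happens for some $X_i$, $i>N$, is $O(nm^{-8/\gamma^2})\to0$. We may thus replace $w$ by $\tilde w=w\,1\{|x|\le r\}$.

*Enough of the centre is retained.* Let $\lceil\gamma N\rceil$ points of $\hat S$ judge the rest. A judged point with $T(X_i)>\hat v+\eta$ is either misjudged or rejected. So the number of $i\in\mathcal I$ with $T(X_i)\le\hat v+\eta$ is at least
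$$G_{\hat v}(\hat S)-\lceil\gamma N\rceil-\gamma^2N/4\ge(\alpha-3\gamma-\gamma^2/4)N-1.$$
By the law of large numbers at each point of $\mathcal V$, with probability tending to one,
$$
\Pr\nolimits_X\{X\in\mathcal S,\ T(X)\le\hat v+\eta\}\ge\alpha-4\gamma.\tag{4.4}
$$

Put $w_0(x)=\chi(T(x)-\hat v)$, which vanishes for $|x|>r$. By (4.4), $p=E_Xw_0\ge\alpha-4\gamma$. The map $q\mapsto\chi\{\sqrt{m/2}\log(q/m)-v\}$ has Lipschitz constant $O(m^{-1/2})$, uniformly in $v\in\mathcal V$. Lemma 4.1 with arbitrarily small $\zeta$, together with (4.3), therefore gives
$$E_X|\tilde w-w_0|=o_P(1).\tag{4.5}$$

*The bias is negligible.* By symmetry on the ball,
$$b=E_X\tilde w(X)X=\tfrac12E_X\big[\{w(X)-w(-X)\}X;\ |X|\le r\big].$$
We have $|w(x)-w(-x)|\le Cm^{-1/2}|a_{\hat S}'\Gamma_{\hat S}x|$ and $\|E_X[XX';|X|\le r]\|\le r^2/m$. Hence $|b|\le Cm^{-1/2}$, and this holds for any admissible pair. Rotating the pair rotates $b$, so (4.3) gives $E[1_{\mathcal F}(e'b)^2]=O(m^{-2})$. Since $n=o(m^2)$, it follows that $e'b=o_P(n^{-1/2})$.

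*The normal limit.* The variable $\tilde w(X)e'X$ has a bounded fourth moment. By (4.5), its second moment is $E_X[w_0^2|X|^2]/m+o_P(1)$. By (4.4), this lies between $\alpha-4\gamma-o_P(1)$ and $p+o_P(1)$. The denominator of $\hat\mu$ is $(n-N)\{p+o_P(1)\}$.

Apply the Berry–Esseen theorem conditionally to the numerator. As $n-N\ge(1-\gamma)n$, we obtain
$$
\limsup\Pr\{\sqrt n\,|e'\hat\mu|>x\}\le2\Phi\big(-x\sqrt{(1-\gamma)(\alpha-4\gamma)}\big)\le2\Phi(-x/\sqrt V).\qquad∎
$$

## 5. APPENDIX: PROOFS OF LEMMAS 3.2, 4.1 AND 4.2

We use the following standard facts; see Davidson and Szarek (2001), Mirsky (1960) and Vershynin (2018).

**(F1)** A 1-Lipschitz function of a standard normal vector has variance at most 1. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(F2)** The vector of ordered singular values is 1-Lipschitz from the Frobenius norm to the Euclidean norm. The entries of $\bar s_k$ are at most $\sqrt k+\sqrt m$, and are at least $\sqrt k-\sqrt m$.

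**(F3)** For independent standard normal $g_j$ and $\max|t_j|\le\frac14$, $\log E\exp\sum t_j(g_j^2-1)\le2\sum t_j^2$.

**(F4)** If $u$ is uniform on the unit sphere of $\mathbb R^m$, $m\ge3$, then $\Pr(|u_1|\ge t)\le2e^{-mt^2/2}$. The density of $\sqrt m\,u_1$ is bounded by an absolute constant.

**(F5)** Over a class of sets of VC dimension $D$, the expected maximum difference between empirical and true probabilities, for $N$ observations, is $O(\sqrt{D/N})$.

### 5.1. Proof of Lemma 3.2.

Call an event *overwhelming* if its complement has probability $O(m^{-a})$ for every $a$. Since $|f/\rho|=o(\sqrt m)$, the complements of such events may be ignored. The prior has $\nu+d+1$ degrees of freedom and scale $I/\nu$. So $\|\Omega-I\|=o(1)$ overwhelmingly, by (F1) and (F2).

*A direction which changes only $T_i$.* Let $\Pi$ be the Frobenius-orthogonal projection onto the span of $\{Z_jZ_j':j\ne i\}$. Put
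$$M=Z_iZ_i'-\Pi(Z_iZ_i'),\qquad A=\sqrt{2d}\,M/\|M\|_F^2.$$
Here $M\ne0$ almost surely, as $k<d(d+1)/2$. Then $Z_j'AZ_j=0$ for $j\ne i$, and $Z_i'AZ_i=\sqrt{2d}$.

Let $(B_l)$ be an orthonormal basis of the span. Given $\Omega$ and the other $Z_j$, the density of $Z_i$ is at most $\phi(\cdot;\Omega)/\eta$. By (F3), overwhelmingly $|Z_i|^2=(1+o(1))d$ and $|Z_i'B_lZ_i-\operatorname{tr}(\Omega^{-1}B_l)|\le\log^2m$ for all $l$. Since $n=O(m\log m)$,
$$\|\Pi(Z_iZ_i')\|_F^2\le2\|\Omega^{-1}\|_F^2+2n\log^4m=o(d^2).$$
Thus $\|M\|_F^2=(1+o(1))d^2$, and overwhelmingly
$$\|\Omega^{-1/2}A\Omega^{-1/2}\|_F^2=(2+o(1))/d.\tag{5.1}$$

*The posterior along this direction.* Condition on $\mathcal D$ and $\Omega_0=\Omega-T_iA$. These determine every $T_j$ with $j\ne i$. By Jensen's inequality, it suffices to prove the lemma with this larger $\sigma$-field in place of $\mathcal G_i$.

Put $\Omega_t=\Omega_0+tA$ and $N_1=\nu+k$. On the interval where $\Omega_t$ is positive definite, the conditional density of $T_i$ is proportional to $\rho(t)e^{\Lambda(t)}$, where
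$$
\Lambda(t)=\frac{N_1}2\log\det\Omega_t-\frac t2\operatorname{tr}\Big\{A\Big(\nu I+\sum_jZ_jZ_j'\Big)\Big\}-\frac{(t-\tilde T_i)^2}{2\tau^2}.
$$
Set $\Lambda=-\infty$ elsewhere, and let $g=e^\Lambda/\int e^\Lambda$. The conditional mean of $f(T_i)/\rho(T_i)$ is $\int fg\big/\int\rho g$.

The function $\Lambda$ is strictly concave and tends to $-\infty$ at the ends of its interval. Let $t_0$ be its maximizer, and put
$$s^{-2}=-\Lambda''(t_0),\qquad\ell(u)=\Lambda(t_0+su)-\Lambda(t_0).$$
If $\gamma_l$ are the eigenvalues of $s\Omega_{t_0}^{-1/2}A\Omega_{t_0}^{-1/2}$, then
$$-\ell''(u)=\frac{N_1}2\sum_l\frac{\gamma_l^2}{(1+u\gamma_l)^2}+\frac{s^2}{\tau^2}.$$
Since $-\ell''(0)=1$, we have $|\gamma_l|\le\theta=\sqrt{2/N_1}$. Hence
$$
(1+\theta|u|)^{-2}\le-\ell''(u)\le(1-\theta|u|)^{-2}.\tag{5.2}
$$
The first inequality holds throughout the interval, and the second for $\theta|u|<1$.

Integrating twice gives $\ell(u)\le-u^2/\{2(1+\theta|u|)\}$ for all $u$. It also gives $|\ell(u)+u^2/2|\le C\theta|u|^3$ for $\theta|u|\le\frac12$. Consequently
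$$\int|g(t)-\phi_s(t-t_0)|\,dt\le C\theta=O(m^{-1/2}).\tag{5.3}$$
As $\eta\le\rho\le1$, the same bounds show that $(T_i-t_0)/s$ is bounded in probability, and that overwhelmingly $|T_i-t_0|\le s\log m$. Then (5.1) and (5.2) give, overwhelmingly,
$$s^{-2}=-(1+o(1))\Lambda''(T_i)=(1+o(1))N_1/d=(1-\eta+o(1))\sigma^{-2}.$$
Here we used $\tau^{-2}=o(N_1/d)$. In particular $\sigma\le s\le2\sigma$.

*Conclusion.* For such $s$, the function $f*\phi_s$ is obtained from $f*\phi_\sigma$ by a further normal smoothing of variance at most $3\sigma^2$. It therefore converges uniformly to $F$. By (3.1) and (5.3), overwhelmingly
$$\frac{\int fg}{\int\rho g}=\frac{F(t_0)+o(1)}{\rho(t_0)+o(1)}=F(t_0)+o(1).$$
Finally, $\tilde T_i-t_0\to0$ in probability, and $F$ is bounded and uniformly continuous. ∎

### 5.2. Proof of Lemma 4.1.

Put $D=\Gamma-I$ and $M=\sum(x_ix_i'-I)$. As $\operatorname{tr}D=0$, the sum in the lemma equals
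$$\operatorname{tr}(U'DUM)-2a'\Gamma U\sum x_i+ka'\Gamma a.$$
The last term is $O(k)$. Incoherence gives $|\sum x_i|^2\le C_3kN$. By (F4), the middle term exceeds $\zeta k\sqrt m/3$ in absolute value with probability at most $2\exp(-c'\zeta^2km^2/N)$. This suffices, since $m^2/N\ge N/m$ for large $m$.

For the first term we compare $U$ with a normal matrix, a device of Marcus and Pisier (1981); see also Tropp (2012). Let $G$ be $m\times m$ with independent $N(0,1/m)$ entries. Write $G=U'R$, with $R=(G'G)^{1/2}$ independent of $U$.

The map $D\mapsto E(RDR)$ on symmetric matrices is self-adjoint, fixes $I$, and commutes with orthogonal conjugation. The traceless matrices form an irreducible subspace, so the map acts on them as a scalar $\theta_m$. Its trace is
$$1+\theta_m\{m(m+1)/2-1\}=\tfrac12E\{(\operatorname{tr}R)^2+\operatorname{tr}R^2\}.$$
Since $E\operatorname{tr}R^2=m$ and $E\operatorname{tr}R^4=2m+1$, Hölder's inequality gives $E\operatorname{tr}R\ge m/\sqrt3$. Hence $\theta_m\ge\frac13$.

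Now $E(GDG'\mid U)=\theta_mU'DU$. Also, $\operatorname{tr}(GDG'M)$ is distributed as $m^{-1}\sum_{j,l}d_jm_l(g_{jl}^2-1)$, where $d_j$ and $m_l$ are the eigenvalues of $D$ and $M$. Jensen's inequality and (F3) give
$$
\log E\exp\{t\theta_m\operatorname{tr}(U'DUM)\}\le\frac{2t^2\|D\|_F^2\|M\|_F^2}{m^2}\le\frac{Ct^2km^2}N
$$
for $|t|\le m/(CN)$, because $\|D\|\,\|M\|=O(N)$.

Take $t=\pm c''\zeta Nm^{-3/2}$ with $c''$ small. This is allowed for large $m$. By Markov's inequality, the first term exceeds $\zeta k\sqrt m/3$ in absolute value with probability at most $2\exp(-c_1\zeta^2kN/m)$. ∎

### 5.3. Proof of Lemma 4.2.

Here $C$ depends only on $\gamma$ and $W$. The constant $K_0$ affects only how large $m$ must be. The assertions below hold simultaneously with probability tending to one.

*Singular values.* For $i\in\mathcal I$, write $X_i=|X_i|g_i/|g_i|$, with standard normal $g_i$ independent of $\mathcal I$ and of the radii. Since $\big||X_i|-\sqrt m\big|\le C$, we have $\sum_{\mathcal I}|X_i-g_i|^2\le CN$.

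By (F1) and (F2), the singular values of a $k\times m$ standard normal matrix lie within Euclidean distance $\sqrt m+2\sqrt N$ of $\bar s_k$, except with probability $e^{-2N}$. Let $s(B)$ be the singular values of the matrix with rows $X_i$, $i\in B$. A union bound over subsets gives
$$|s(B)-\bar s_{|B|}|\le C\sqrt N\qquad\text{for all }B\subset\mathcal I.\tag{5.4}$$
In particular $\|\sum_BX_iX_i'\|\le CN$.

*Incoherence.* Let $k=|B|$. A $k\times m$ standard normal matrix $G$ has $E\|G'G-kI\|_F^2=km(m+1)$. With squares taken entrywise, Jensen's inequality and (F1) give $|\bar s_k^2-k\mathbf 1|\le\sqrt{km(m+1)}+\sqrt m$. By (5.4),
$$\Big\|\sum_B(X_iX_i'-I)\Big\|_F=|s(B)^2-k\mathbf 1|\le Cm\sqrt k+CN.$$
This is at most $Cm\sqrt k$ if $k\ge\sqrt m$.

If $k<\sqrt m$, expand the squared norm instead. By (F4), $|X_i'X_j|\le m^{3/4}$ for all distinct $i,j\in\mathcal I$. Each off-diagonal term $(X_i'X_j)^2-|X_i|^2-|X_j|^2+m$ is then at most $m^{3/2}$. The total is at most $Ckm^2+k^2m^{3/2}\le Ckm^2$. Thus $(X_i)_{i\in B}$ is $C$-incoherent for every $B\subset\mathcal I$.

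*Part* (a). Let $A\subset\mathcal I$ be large, with $k=|A|$. Then $|a_A|^2$ and $\|\Sigma_A\|$ are at most $\|\sum_AX_iX_i'\|/k\le C$.

By (F4), a slab $\{|u'x-t|\le\theta\}$ with $|u|=1$ meets $\mathcal S$ in a set of probability $O(\theta)$. Slabs have VC dimension $O(m)=o(N)$. By (F5), for a small $\theta=\theta(\gamma)$, no such slab contains more than $\gamma N/2$ points of $\mathcal I$. Hence $\|\Sigma_A^{-1}\|\le2/\theta^2$.

Let $s$ be the ordered square roots of the eigenvalues of $\Sigma_A$. Centring changes the data matrix by $\sqrt k|a_A|$ in Frobenius norm. So (5.4) and (F2) give
$$|s-\bar s_k/\sqrt k|\le C,\qquad|\bar s_k/\sqrt k-\mathbf 1|\le m/\sqrt k.$$
It follows that
$$
|a_A|,\ \|\Sigma_A\|,\ \|\Sigma_A^{-1}\|\le C,\qquad\|\Sigma_A^{\pm1}-I\|_F\le Cm/\sqrt N.\tag{5.5}
$$
This implies that $(a_A,\Gamma_A)$ is admissible for a suitable $C_2$.

Since $\omega$ is scale invariant, $\kappa_A=\omega(s)/\omega(\bar s_k/\sqrt k)$. Moreover,
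$$\frac{\partial\log\omega(z)}{\partial z_j}=\frac2{mz_j}\Big(1-\frac{z_j^{-2}}{m^{-1}\sum_lz_l^{-2}}\Big).$$
On the segment joining $s$ to $\bar s_k/\sqrt k$, the gradient therefore has length at most $C|z-\mathbf 1|/m\le C/\sqrt N$. The segment has length at most $C$, which proves (a).

*Part* (b). Suppose that $|a|,\|L\|\le C$ and $\|LL'-I\|_F\le Cm/\sqrt N$. For $k\le N$ vectors $y_i=L(x_i-a)$, and with $x_+=\sum x_i$,
$$
\sum(y_iy_i'-I)=L\Big\{\sum(x_ix_i'-I)-x_+a'-ax_+'+kaa'\Big\}L'+k(LL'-I).
$$
If the $x_i$ are $C$-incoherent, then $|x_+|\le\sqrt{CkN}$. Every term on the right then has Frobenius norm $O(m\sqrt k)$, and $\|\sum y_iy_i'\|=O(N)$. So such maps preserve incoherence, up to a change of constant.

By (5.5), this applies both to $x\mapsto\Sigma_A^{-1/2}(x-a_A)$ and to its inverse. The first application shows that $\mathcal I$ is spread, and fixes $C_1$. The second gives the rest of (b), and fixes $C_3$.

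*Part* (c). Condition on $\mathcal I$ and the radii. Fix a chain, and expose the directions in the order of the chain. Each direction is uniform and independent of those already exposed, which include those of its judge.

Suppose that the judge $A$ of $i$ satisfies the conclusions of (a). By Lemma 4.1,
$$\big|q_A(X_i)-|X_i|^2\big|\le(\eta+o(1))\sqrt m,$$
except with conditional probability $4m^{-8/\gamma^2}$. This inequality implies $|T_A(X_i)-T(X_i)|\le\eta/\sqrt2+o(1)<\eta$.

There are at most $(N+2)^N$ chains. The probability that some chain has more than $\gamma^2N/4$ points misjudged by such judges is thus at most
$$(N+2)^N\,2^N\big(4m^{-8/\gamma^2}\big)^{\gamma^2N/4}\to0.$$

Finally, let $\mathcal E$ be the event that (5.5) holds for all large $A\subset\mathcal I$, that (a) and (c) hold, and that $\mathcal I$ is spread. These conditions involve only the points of $\mathcal I$ and are invariant under rotation. ∎
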